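# A Short Proof of the Competitive Ratio for Online GPU Demand Response with DVFS

Claude

*Autonomous unpublished manuscript*

***Abstract*—He, Ma and Huang state that their online auction for GPU demand response is $\frac{\eta}{\eta-1}\ln\frac{\eta\mathcal U}{\omega\mathcal L}$-competitive, assuming bounded valuations per unit of energy and a consumption rate $\omega$ close to 1. We derive this ratio from a single estimate of the area under the price curve. The proof uses neither LP duality nor utility maximization, and never examines a rejected bid. We make explicit two conditions that the original statement omits: individual energy demands are small, and so is the total reward. Counterexamples show that neither can be dropped. Under these assumptions the proof covers every $\eta>1$, recovers the optimal $\eta$ and the constant 2.68 for $\mathcal U/\mathcal L=2$, and gives an explicit error term. A supplementary argument, based on a known utility comparison, covers every $\omega\in(0,1]$ under stronger valuation bounds.**

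## I. Introduction

During Emergency Demand Response (EDR), a datacenter must keep its energy use below a cap in each time slot. Dynamic Voltage and Frequency Scaling (DVFS) helps by letting a GPU task run longer at lower power. He, Ma and Huang [1] allocate the available energy through an online auction, in which the price of a slot rises exponentially with its load.

Their main guarantee [1, Theorem 4] is the competitive ratio

$$R=\frac{\eta}{\eta-1}\,\alpha,\qquad \alpha=\ln\frac{\eta\,\mathcal U}{\omega\mathcal L}. \tag{1}$$

Here $\mathcal L$ and $\mathcal U$ bound valuations per unit of energy, and $\eta>1$ scales the opening price. The winners consume at least a fraction $\omega$ of the capacity, and Assumption 1 of [1] takes $\omega\to1^-$. The leading factor is printed there as $k/(k-1)$ with $k$ undefined; the stated minimum ratio identifies $k$ with $\eta$.

Such ratios are usually proved by bounding what each bidder could have contributed to the offline optimum. We observe that this step is unnecessary here. No allocation is worth more than $\mathcal U$ per unit of capacity. An auction that sells almost all its capacity has quoted almost the whole area under its price curve, and that area is at least $\mathcal U/R$.

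The contributions are as follows. (i) We turn this observation into a proof of a few lines, for $\omega$ close to 1, small demands and small rewards. If $\mathcal U>\mathcal L$, the ratio $R$ holds exactly in an explicit range, without passing to a limit. (ii) We extend the ratio to all $\omega\in(0,1]$ under stronger valuation bounds and utility-maximizing scheduling, again for small demands and rewards. (iii) We show that the statement in [1] becomes false if any one of the three conditions in (i) is simply removed. The offline mechanism of [1] is not considered.

Sec. II reviews earlier proofs, and Sec. III fixes the model. Sec. IV contains the main proof, Sec. V the extension, and Sec. VI the counterexamples. Sec. VII concludes.

## II. Related Work

He *et al.* [1] design their auction through a linear program with infinitely many variables. They defer the proof of its ratio to a technical report, which we have not seen. Ma *et al.* [2] analyze the same price function and ratio for container auctions, also with an occupation rate close to 1. They use weak duality, a bound on the initial dual value, a comparison of primal and dual increments, and an allocation-price relation verified in differential form, with $\alpha\ge1$. Our main proof needs none of these steps.

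Blum *et al.* [3, Lemma 2.1] give a duality-free analysis of increasing posted prices, which is the shortest earlier route to (1) that we know. It compares each buyer's choice with that buyer's optimal bundle, and then values the optimal bundles at the final prices. To reach (1), one must still estimate revenue, handle schedules blocked by capacity, and absorb an additive term through a lower bound on welfare. Sec. V carries this out. Our main proof keeps only the revenue estimate.

Bounding welfare from below by the integral of a threshold function is a known idea. Zhou *et al.* [4] use it for the online knapsack problem. Zhang *et al.* [5, Lemma 3.5 and Theorem 3.7] present it as an area under the price curve, and compare that area with the largest unit value when a single resource is exhausted. We borrow this estimate. What we add is that it alone yields the multi-slot theorem of [1]: the missing area has a bound that is linear in the unused capacity, so only the average load matters.

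## III. System Model

### A. The Online Auction

Slot $t\in[T]$ has capacity $c_t=\mathcal E^{(t)}-E^{(t)}_{EDR}>0$ after the EDR reduction. Let $C=\sum_t c_t$.

An *option* of bidder $i$ is a DVFS setting together with a nonempty set $s$ of slots that completes its task on time. It consumes energy $E$ in each slot of $s$. Its *value* $v$ is the bid $B_i$ minus a nonnegative electricity cost, which may depend on the option. A feasible allocation gives each bidder at most one option and respects all capacities. Let $OPT$ be the supremum of total value over feasible allocations.

The *load* of a slot is the fraction of its capacity already allocated, and $z_t$ denotes the final load of slot $t$. Fix $0<\mathcal L\le\mathcal U$, $0<\omega\le1$ and $\eta>1$. The unit price at load $z$ [1, Eq. (10)] is

$$p(z)=\frac{\omega\mathcal L}{\eta}\,e^{\alpha z}.$$

We use this formula for all real $z$. The function $p$ is positive and increasing, and $p(1)=\mathcal U$.

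When bidder $i$ arrives, Algorithms 1 and 2 of [1] propose an option $(s_i,E_i,v_i)$ that fits, or reject the bidder if they find none. The *quote* $r_i$ is $E_i$ times the sum of the current prices over $s_i$. The bidder is also offered a reward $\pi_i\ge0$ for saving energy. It wins exactly when

$$v_i+\pi_i>r_i. \tag{2}$$

Let $W$ be the set of winners. The social welfare of the auction is $ALG=\sum_{i\in W}v_i$.

### B. Assumptions

We use the following parts of the two assumptions in [1].

**Assumption 1.** *The winners consume at least $\omega C$ energy, i.e., $\sum_t c_tz_t\ge\omega C$.*

**Assumption 2.** *Every option of bidder $i$ satisfies $B_i\le\mathcal U E|s|$.*

In [1] the latter bound reads $B_i/E_i\le\mathcal U$, where $E_i$ denotes total energy in Eq. (4) and per-slot energy in Table II. Either reading implies Assumption 2.

Let $\varepsilon$ bound the relative demands, so that $E\le\varepsilon c_t$ for every option and every $t\in s$. Let $\rho\ge0$ bound the rewards, so that $\sum_{i\in W}\pi_i\le\rho\,\mathcal UC$. Define

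$$\delta=(1-\omega)+\varepsilon+\rho .$$

We read the theorem of [1] as a statement about $\delta\to0$. The condition $\omega\to1^-$ is explicit there. Small $\varepsilon$ is not stated, but is the standard convention for such price functions [4], [5]. Rewards are absent from the primal-dual admission rule in [1, Eq. (8)], which corresponds to $\rho=0$. They do appear in the pseudocode, so we retain them. Sec. VI shows that none of the three terms can be left unrestricted.

## IV. Competitive Ratio of the Online Auction

We first bound the welfare, and then choose $\eta$.

### A. Theoretical Analysis

**Theorem 1.** *Let $\eta>1$ and $\sigma=\frac{1-\omega\mathcal L/\mathcal U}{\eta\alpha}\ge0$. Under Assumptions 1 and 2,*

$$OPT\le\mathcal UC\qquad\text{and}\qquad ALG\ge\Big(\frac1R+\sigma-\delta\Big)\mathcal UC .$$

*Hence the auction is $R$-competitive whenever $\delta\le\sigma$. For any $\delta<1/R$, it is $\frac{R}{1-R\delta}$-competitive.*

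*Proof:* A feasible allocation uses at most $C$ energy, worth at most $\mathcal U$ per unit. Thus $OPT\le\mathcal UC$.

Suppose a winner raises the load of slot $t$ from $x$ to $y$. Since $y-\varepsilon\le x$ and $p$ is increasing, this slot contributes

$$c_t(y-x)\,p(x)\ \ge\ c_t\int_{x-\varepsilon}^{y-\varepsilon}p(z)\,dz$$

to its quote. The intervals of successive winners in a slot are adjacent, so

$$\sum_{i\in W}r_i\ \ge\ \sum_t c_t\int_{-\varepsilon}^{z_t-\varepsilon}p(z)\,dz. \tag{3}$$

The integral for slot $t$ covers the area under $p$ on $[0,1]$, except for a strip of width at most $1-z_t+\varepsilon$ and height at most $\mathcal U$. The whole area is

$$\int_0^1p(z)\,dz=\frac{\mathcal U-\omega\mathcal L/\eta}{\alpha}=\Big(\frac1R+\sigma\Big)\mathcal U .$$

By Assumption 1, the strips weighted by $c_t$ total at most $(1-\omega+\varepsilon)\,\mathcal UC$. Summing (2) over the winners now gives

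$$ALG\ \ge\ \sum_{i\in W}r_i-\rho\,\mathcal UC\ \ge\ \Big(\frac1R+\sigma-\delta\Big)\mathcal UC. \qquad\square$$

The proof does not depend on how the proposed option is chosen. It therefore remains valid if the DVFS subproblem is solved only approximately, as long as Assumption 1 holds.

### B. The Best Scaling Factor

**Theorem 2.** *If $\omega\mathcal L<\mathcal U$, the equation $\eta-1=\ln\frac{\eta\mathcal U}{\omega\mathcal L}$ has a unique root $\eta^*>1$. The minimum of $R$ over $\eta>1$ is attained at $\eta^*$ and equals $\eta^*$.*

*Proof:* The function $\eta-1-\ln\eta$ increases strictly from $0$ to $\infty$ on $(1,\infty)$, so it equals $\ln\frac{\mathcal U}{\omega\mathcal L}$ exactly once. Using $\ln x\ge1-1/x$, we have for every $\eta>1$

$$\alpha=\eta^*-1+\ln\frac{\eta}{\eta^*}\ \ge\ \eta^*-\frac{\eta^*}{\eta}=\eta^*\,\frac{\eta-1}{\eta}.$$

Thus $R\ge\eta^*$, with equality at $\eta=\eta^*$. □

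Theorems 1 and 2 give both assertions of [1, Theorem 4] as $\delta\to0$. If $\mathcal U>\mathcal L$, then $\sigma$ has a positive limit as $\omega\to1$, both for fixed $\eta$ and for $\eta=\eta^*$. The ratio $R$ then holds with no error term for all sufficiently small $\delta$.

For example, let $\mathcal U/\mathcal L=2$ and $\eta=\eta^*$. As $\omega\to1$, we have $\eta^*\to2.678\ldots$ and $\sigma\to0.111\ldots$. The auction is therefore 2.68-competitive when $\omega$ is close enough to 1 and $\varepsilon+\rho\le0.1$. As $\delta\to0$, Theorem 1 gives the sharper ratio $(1/R+\sigma)^{-1}<2.07$.

## V. Online Auction with an Arbitrary Consumption Rate

This section goes beyond the regime $\omega\to1^-$ of [1], and is not needed for Sec. IV. By Example 1 below, a stronger valuation assumption is now required.

**Assumption 3.** *Every option satisfies $v\le\mathcal UE$, and every winner satisfies $v_i\ge\mathcal LE_i|s_i|$.*

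We also use the selection rule of [1, Eq. (8)], which maximizes value minus quote. Call the scheduling *utility-maximizing* if it maximizes this quantity over a set containing every option whose slots all have load at most $1-\varepsilon$. The second case of the next proof combines (3) with the comparison of Blum *et al.* [3].

**Theorem 3.** *Fix $\eta>1$, $\omega\in(0,1]$ and $\mathcal U/\mathcal L$. Under Assumptions 1 and 3, with utility-maximizing scheduling, the auction is $R$-competitive for all sufficiently small $\varepsilon$ and $\rho$.*

*Proof:* The assumptions give $ALG\ge\omega\mathcal LC=\eta\,p(0)C$, and hence

$$OPT\le\mathcal UC\le\frac{e^\alpha}{\eta}\,ALG. \tag{4}$$

(Case $\alpha\le1$) We have $1-1/\eta\le\ln\eta\le\alpha\le1$, and $e^x/x$ decreases on $(0,1]$. Therefore $e^\alpha/\alpha\le\eta/\ln\eta\le\eta^2/(\eta-1)$. This says $e^\alpha/\eta\le R$, so (4) suffices.

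(Case $\alpha>1$) Let $\kappa=e^{\alpha\varepsilon}$. Put $u_i=\max\{v_i-r_i,0\}$ for winners and $u_i=0$ for the other bidders. We claim that every option $(s,E,v)$ of bidder $i$ satisfies

$$v\le u_i+\kappa E\sum_{t\in s}p(z_t). \tag{5}$$

Suppose all slots of $s$ have load at most $1-\varepsilon$ when $i$ arrives. By the selection rule and (2), $v$ exceeds the current quote for this option by at most $u_i$. Prices only rise, so (5) follows. Otherwise some $t\in s$ has $z_t>1-\varepsilon$, and then $v\le\mathcal UE\le\kappa E\,p(z_t)$. This proves the claim.

Let $\Phi=\sum_tc_t\,p(z_t)$. Summing (5) over a feasible allocation, and evaluating the integrals in (3), we obtain

$$OPT\le\sum_{i\in W}u_i+\kappa\Phi,\qquad \Phi\le p(0)C+\kappa\alpha\sum_{i\in W}r_i .$$

Each winner has $u_i+r_i=\max\{v_i,r_i\}\le v_i+\pi_i$. Since $\kappa^2\alpha\ge1$, it follows with (4) that

$$OPT\le\kappa^2\alpha\,(ALG+\rho\,\mathcal UC)+\kappa\,p(0)C\le\Big[\kappa^2\alpha\Big(1+\frac{\rho e^\alpha}{\eta}\Big)+\frac\kappa\eta\Big]ALG .$$

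As $\varepsilon,\rho\to0$, the bracket tends to $\alpha+\frac1\eta$, which is strictly less than $\alpha+\frac{\alpha}{\eta-1}=R$. □

## VI. Necessity of the Conditions

In each example one term of $\delta$ is large, while the other two are zero or arbitrarily small. Capacities are 1, electricity costs are zero, $\mathcal L=1$ and $\eta=2$. Thus $R=2\ln(2\mathcal U/\omega)$. All bids arrive in slot 1, in the order listed. In Examples 1 and 2, each bidder has one option and receives no reward.

**Example 1 (low consumption).** Let $\mathcal U=2$ and $\omega=1/100$, so that $R<12$. Let $n$ be a large multiple of 100. We give one instance for each reading of $E_i$ in the condition $\mathcal L\le B_i/E_i\le\mathcal U$.

(Total energy) Take $T=100$. First, $n$ bidders each request energy $1/n$ in slot 1 and bid $2/n$. All of them win, so Assumption 1 holds. Next, $n$ bidders each request $1/n$ in every slot and bid $200/n$. None of them fits. Here $ALG=2$ and $OPT=200$.

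(Per-slot energy) Take $T=200$, so that $Tp(\omega)=400^{1/100}\in[1,2]$. Let $n$ bidders each request $1/n$ in every slot and bid $Tp(\omega)/n$. By (2), exactly $\omega n$ of them win, although all $n$ fit together. Again $OPT/ALG=100$.

**Example 2 (large demands).** Let $T=1$, $\omega=1$ and $\mathcal U=100$, so that $R<11$. A bid of 1 for the whole slot exceeds the quote $1/2$ and wins. A later bid of 100 for the whole slot is lost. Thus $OPT/ALG=100$.

**Example 3 (large rewards).** Let $T=1$, $\omega=1-\varepsilon$ and $\mathcal U=100$, and let every task save energy through DVFS. Choose the reward factor in [1, Eq. (1)] so large that rewards exceed quotes. The auction then accepts whatever fits. Small bids worth 1 per unit of energy raise the load to at least $1-\varepsilon$, and many small bids worth 100 per unit follow. Then $ALG\le1+100\varepsilon$ and $OPT\ge100(1-\varepsilon)$. As $\varepsilon\to0$, the ratio tends to 100, while $R$ tends to $2\ln200<11$.

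## VII. Conclusion

When capacity is nearly exhausted and demands and rewards are small, the competitive ratio of He, Ma and Huang follows from comparing the area under the price curve with the rectangle that encloses it. Beyond the price function, the only property of the auction used is that a winner's value and reward cover its quote. The usual comparison with the offline schedules enters only when the high-consumption assumption is dropped.
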